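# The Exact PAC Redundancy of Learned Lossless Source Coding with Online Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the limiting redundancy of learned lossless coding of a binary iid source under the PAC (probably approximately correct) criterion, when the coder may keep adapting to the test sequence. Høst-Madsen, Zaeri Amirani and Santhanam bounded this redundancy from below by the capacity of an amplitude constrained Gaussian channel. We show that, for every ratio of test length to training length and every sufficiently small error probability, a deterministic coder attains this bound over the whole parameter range $[0,1]$. The coder uses the order of the training bits, and this is necessary. For coders that see only the number of ones, we prove that the limiting redundancy strictly exceeds the Gaussian capacity, at every ratio and every error probability.**

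## I. Introduction

We consider an iid binary source with unknown parameter $p\in[0,1]$, and write $P_p^l$ for the law of $l$ symbols. A learned coder maps a training sequence $x^m$ to a coding distribution $\hat P(\cdot|x^m)$ on test sequences of length $l$. As in [1], codelengths are not rounded to integers. Information is measured in nats. The redundancy is

$$R_l(x^m,p)=D\big(P_p^l\,\|\,\hat P(\cdot|x^m)\big),$$

and the PAC criterion with level $a$ and error probability $P_e\in(0,1)$ is

$$P_p\big(R_l(X^m,p)>a\big)\le P_e\qquad\text{for all }p\in[0,1].\tag{1}$$

Let $a(m,l,P_e)$ be the infimum of the levels $a$ for which some coder satisfies (1). We write $a_{\rm c}$ for the same infimum over *count coders*, which depend on $x^m$ only through its number of ones $k$. We write $a_{\rm f}$ for the infimum over *frozen coders*, for which $\hat P(\cdot|x^m)$ is iid. With $Q$ the standard normal tail function, put

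$$z=Q^{-1}(P_e/2),\qquad A=z\sqrt{l/m}.$$

Let $C_a(h)$ be the capacity of the Gaussian channel with unit noise variance and inputs in $[-h,h]$. The main result of Høst-Madsen, Zaeri Amirani and Santhanam is the following converse.

**Theorem 1** ([1, Theorem 2]). *If $m\to\infty$ with $l/m$ fixed, then $a(m,l,P_e)\ge C_a(A)-o(1)$.*

The paper [1] also proposes coding with a prior on a confidence interval, but obtains no matching upper bound. For frozen coders, [2] gives bounds that differ by a factor $b(P_e)$, which is shown to approach 1 as $P_e\to0$. In both papers the critical sources are those with $p$ within order $1/m$ of an endpoint, where counts are Poisson rather than Gaussian. For the average redundancy of frozen coders, the corresponding endpoint problem was solved by Braess and Sauer [3].

We solve it for the PAC criterion with small $P_e$. Theorem 9 gives an absolute constant $A_0$ such that

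$$a(m,l,P_e)=C_a(A)+o(1)\qquad\text{whenever }\min\{z,A\}\ge A_0,$$

uniformly in $l$. Thus Theorem 1 is an equality for each ratio $l/m$ once $P_e$ is small enough, and one threshold on $P_e$ serves all $l\ge m$. Theorem 7 shows that, for every fixed ratio and every $P_e$,

$$\liminf_{m\to\infty}a_{\rm c}(m,l,P_e)>C_a(A).$$

This strictly improves Theorem 1 for the coders treated in its proof, which reduces the training sequence to $k$. Corollary 10 removes the factor $b(P_e)$ for small $P_e$.

The structure of our coder is taken from [1]. The confidence interval is Korn's data-randomized version [5] of the interval of Stevens [4], in the form described in [6]. The new ingredients are a second order comparison of the Poisson and Gaussian channels, a uniform bound on the length of this interval, and a rounding argument for count coders.

## II. Coding with a Known Parameter Set

For compact $S\subset[0,1]$, the redundancy-capacity theorem [7, Ch. 13] states that

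$$C_l(S):=\min_{\hat P}\max_{p\in S}D(P_p^l\|\hat P)=\max I(p;X^l),\tag{2}$$

where the last maximum is over priors on $S$. The mixture under a maximizing prior attains the minimum. This section compares $C_l(S)$, and its Poisson counterpart, with $C_a$.

Throughout, $K$ is an absolute constant that may change between occurrences, and $|S|$ is Lebesgue measure. The variables $Z,Z'$ are independent standard normal noises with density $\phi$, and $N_\lambda$ is Poisson with mean $\lambda$.

### A. The Gaussian Channel

For a bounded input $V$ let $I_G(V)=I(V;V+Z)$. With $\xi=V-E[V|V+Z]$, put $\mathrm{mmse}(V)=E\xi^2$ and $\kappa(V)=E\xi^3$. These quantities are translation invariant, and $|\kappa(V)|\le K$.

The capacity achieving input $V_h^*$ on $[-h,h]$ is symmetric and has finite support [8]. If $U_h$ is uniform on $[-h,h]$, then

$$\ln\frac{2h}{\sqrt{2\pi e}}\le I_G(U_h)\le C_a(h)\le\ln\Big(1+\frac{2h}{\sqrt{2\pi e}}\Big).\tag{3}$$

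The first inequality holds because adding noise increases entropy, and the last is from [9].

Let $\mathrm{Ent}(\Lambda)=E[\Lambda\ln\Lambda]-E\Lambda\ln E\Lambda$. For bounded $V$, and for $\Lambda$ bounded between positive constants, [10] and [11] give

$$\frac{d}{dt}I(V;\sqrt tV+Z)=\tfrac12E\,\mathrm{Var}(V|\sqrt tV+Z),\qquad \frac d{dt}I(\Lambda;N_{t\Lambda})=E\,\mathrm{Ent}(\Lambda|N_{t\Lambda}).\tag{4}$$

When several conditionally independent outputs are observed, the chain rule shows that (4) gives the partial derivatives, with conditioning on all outputs. These derivatives are continuous, by bounded convergence. Also, (4) gives $\frac d{d\gamma}I_G(\gamma V)=\mathrm{mmse}(\gamma V)/\gamma$. Hence $C_a$ is continuous and $C_a(\gamma h)\le C_a(h)+\ln\gamma$ for $\gamma\ge1$.

The next inequality is a one-dimensional case of the entropic Kneser–Poulsen theorem [12]. We include a proof because we need strictness.

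**Lemma 2.** *Let $V$ and $V'$ put the same positive probabilities on $x_1<\dots<x_n$ and $y_1<\dots<y_n$, respectively. If $y_{j+1}-y_j\ge x_{j+1}-x_j$ for all $j$, then $I_G(V')\ge I_G(V)$, strictly if some gap is larger. If all $x_j\in[-h,h]$, such points $y_j$ exist in every compact set $S$ with $|S|\ge2h>0$.*

*Proof:* Couple $V$ and $V'$ by their index $j$, and observe $O_t=(\sqrt tV'+Z',\sqrt{1-t}V+Z)$. By (4),

$$I_G(V')-I_G(V)=\tfrac12\int_0^1E\big[\mathrm{Var}(V'|O_t)-\mathrm{Var}(V|O_t)\big]dt.$$

A variance is half the mean squared distance between two independent copies, and every index has positive posterior probability. This proves the first claim. For the second, choose $y_j\in S$ with $|S\cap(-\infty,y_j]|=x_j+h$. ■

Let $H^2(P_0,P_1)=\int(\sqrt{p_1}-\sqrt{p_0})^2$, so that $H^2\le D$. If $P_s=(1-s)P_0+sP_1$ and $\int f_s^2\,dP_s\le K^2$ for all $s$, then

$$\int_0^1\Big|\int f_s\,d(P_1-P_0)\Big|\,ds\le\pi K\,H(P_0,P_1).\tag{5}$$

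This follows from the Cauchy–Schwarz inequality and $(\sqrt{p_0}+\sqrt{p_1})^2\le p_s/(s(1-s))$.

**Lemma 3.** *(i) If $V$ lies in an interval of length $2h$, then $|\kappa(V)|\le K\sqrt{C_a(h)-I_G(V)}$.*

*(ii) There is an absolute $h_0$ such that $C_a(h')-C_a(h)\ge\frac12\ln(h'/h)$ for $h'\ge h\ge h_0$.*

*Proof:* Let $q$ be the density of $Y=V+Z$, and let $\rho=q'/q$. Differentiation gives

$$\rho(Y)=-E[Z|Y],\qquad\rho'(Y)=\mathrm{Var}(Z|Y)-1,\qquad\rho''(Y)=E[\xi^3|Y].$$

Each moment of $\rho(Y)$ and $\rho'(Y)$ is therefore bounded independently of the input. Put $F_j(q)=\int q\rho^j$. Integration by parts gives $\mathrm{mmse}(V)=1-F_2(q)$ and $\kappa(V)=F_3(q)/2$.

Translate $V$ into $[-h,h]$. Let $q^*$ be the output density of $V_h^*$, and let $q_s=(1-s)q^*+sq$, which is again an output density. With $\rho_s=q_s'/q_s$, another integration by parts gives, for $j=2,3$,

$$\frac d{ds}F_j(q_s)=-(j-1)\int(q-q^*)\big(j\rho_s^{j-2}\rho_s'+\rho_s^j\big).$$

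By (5), $|F_j(q)-F_j(q^*)|\le K\sqrt{D(q\|q^*)}$. Optimality of $q^*$ gives $I_G(V)+D(q\|q^*)=E\,D(\mathcal N(V,1)\|q^*)\le C_a(h)$. Therefore

$$|F_j(q)-F_j(q^*)|\le K\sqrt{C_a(h)-I_G(V)}.\tag{6}$$

By symmetry $F_3(q^*)=0$, which proves (i).

For (ii), take $V=U_h$ and let $h\to\infty$. The right side of (6) tends to zero by (3). Since $q(y)=(Q(y-h)-Q(y+h))/(2h)$, for $h\ge1$ we have

$$F_2(q)\le\frac1h\int\frac{\phi(w)^2}{Q(w)-Q(w+2)}\,dw\le\frac Kh .$$

Hence $\mathrm{mmse}(V_h^*)\ge\frac12$ for all large $h$. Dilating $V_h^*$ shows that $C_a'(h)\ge1/(2h)$ at every such $h$ where the derivative exists. Since $C_a$ is increasing, integration proves (ii). ■

### B. The Poisson Channel

For $V\ge0$ let $I_P(V)=I(V;N_{V^2/4})$. Put $d(\nu,\lambda)=\lambda-\nu+\nu\ln(\nu/\lambda)$. The Chernoff bound and the inequality $d(\nu,\lambda)\ge(\sqrt\nu-\sqrt\lambda)^2$ give

$$P\big(|2\sqrt{N_\lambda}-2\sqrt\lambda|\ge y\big)\le2e^{-y^2/4}.\tag{7}$$

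**Lemma 4.** *If $V\in[u-h,u+h]$ with $0<h\le u/2$, then*

$$\Big|I_P(V)-I_G(V)-\frac{\kappa(V)}{6u}\Big|\le K\frac{1+h}{u^2},\tag{8}$$

$$I_P(V)\le C_a(h)+K\frac{1+h}{u^2}.\tag{9}$$

*Proof:* For $0<t<1$, observe $O_t=(N,Y)$, where $N=N_{tV^2/4}$ and $Y=\sqrt{1-t}V+Z$. By (4),

$$I_P(V)-I_G(V)=\int_0^1E\big[\tfrac14\mathrm{Ent}(V^2|O_t)-\tfrac12\mathrm{Var}(V|O_t)\big]dt.\tag{10}$$

Let $b=E[V|O_t]$ and $\xi_t=V-b$. We first compare $E\xi_t^3$ with $\kappa(V)$.

Let $U$ be independent and uniform on $[-\frac12,\frac12)$, and put $W=2\,\mathrm{sgn}(N+U)\sqrt{|N+U|}$. Replacing $N$ by $W$ does not change the posterior of $V$. By [13, Theorem 4], when $N$ is Poisson with mean $\lambda$, the squared Hellinger distance between the law of $W$ and $\mathcal N(2\sqrt\lambda,1)$ is at most $K/\lambda$.

Let $P_1$ be the law of $(V,W,Y)$, and let $P_0$ be the law with $W$ replaced by $\sqrt tV+Z'$. Since $V\ge u/2$, we get $H(P_0,P_1)\le K/(u\sqrt t)$. Under $P_0$, the statistic $T=\sqrt tW+\sqrt{1-t}Y$ is sufficient and equals $V$ plus standard normal noise. The third moment of the estimation error under $P_0$ is thus $\kappa(V)$.

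Under the mixture $P_s$, let $e_s=V-E_s[V|W,Y]$. By (7), $E_s|V-T|^6\le K$, and hence $E_se_s^6\le K$. Differentiating the conditional mean gives

$$\frac d{ds}E_se_s^3=\int\big(e_s^3-3e_sE_s[e_s^2|W,Y]\big)\,d(P_1-P_0).$$

Applying (5), we conclude that

$$E\xi_t^6\le K,\qquad|E\xi_t^3-\kappa(V)|\le\frac K{u\sqrt t}.\tag{11}$$

Next let $f(x)=d(x^2,b^2)$. Then $f(b)=f'(b)=0$, $f''(b)=4$, $f'''(b)=4/b$ and $f''''(x)=-4/x^2$. With $\sigma^2=\mathrm{Var}(V|O_t)$,

$$\mathrm{Ent}(V^2|O_t)=E[f(V)|O_t]-d(b^2+\sigma^2,b^2),\qquad0\le d(b^2+\sigma^2,b^2)\le\frac{\sigma^4}{2b^2}.$$

By Taylor's theorem, the integrand of (10) differs from $E[\xi_t^3/(6b)]$ by at most $K\,E\xi_t^4/u^2$. Now use $|1/b-1/u|\le2h/u^2$ and (11), and integrate over $t$. This proves (8).

Finally put $\delta=C_a(h)-I_G(V)$. By (8) and Lemma 3(i),

$$I_P(V)\le C_a(h)-\delta+K\sqrt\delta/u+K(1+h)/u^2.$$

Maximizing over $\delta\ge0$ proves (9). ■

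The absence of a term of order $1/u$ in (9) is essential, because the margin available to the coder will be of order $1/u^2$.

### C. The Bernoulli Source

We measure parameter intervals in the coordinate $\varphi_l(p)=2\sqrt l\arcsin\sqrt p$. Note that $\varphi_l=\sqrt{l/m}\,\varphi_m$.

**Lemma 5.** *(i) Fix $B$, let $lp_0(1-p_0)\to\infty$, and let $\varphi_l(p)=\varphi_l(p_0)+V$. Then $I(p;X^l)-I_G(V)\to0$ uniformly over the laws of $V$ on $[-B,B]$.*

*(ii) For each $\epsilon>0$ there is $h(\epsilon)$ such that, for all $l$, all $h\ge h(\epsilon)$ and all closed intervals $S$ with $|\varphi_l(S)|\le2h$,*

$$C_l(S)\le\ln\frac{2h}{\sqrt{2\pi e}}+\epsilon.$$

*Proof:* (i) Let $T$ be the number of ones in $X^l$, standardized under $p_0$. The log likelihood ratio of $V=x$ against $V=0$ is $\alpha(x)T-\beta(x)$, where $\alpha(x)\to x$ and $\beta(x)\to x^2/2$ uniformly on $[-B,B]$. If $\mu$ is the law of $V$, then

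$$I(p;X^l)=E\Big[\alpha(V)T-\beta(V)-\ln\int e^{\alpha(x)T-\beta(x)}d\mu(x)\Big].$$

Replacing $\alpha,\beta$ by their limits changes this by $o(1)E(1+|T|)$. The expression inside the expectation is then $2B$-Lipschitz in $T$. Given $V=x$, the law of $T$ tends to $\mathcal N(x,1)$ in Wasserstein-1 distance, uniformly in $x$. This proves (i).

(ii) Mixing the optimal coding distributions of two sets shows that $e^{C_l}$ is subadditive under unions. By (3), fix $h_1$ with $C_a(h_1)\le\ln(2h_1/\sqrt{2\pi e})+\epsilon/4$.

By (i) there is an $M$, independent of $l$, with the following property. Every interval of $\varphi_l$-length at most $2h_1$, at $\varphi_l$-distance at least $M$ from both endpoints, has $C_l\le C_a(h_1)+\epsilon/4$.

Within distance $M$ of an endpoint, the number of ones, or of zeros, has mean at most $M^2/4$. Its entropy, and hence the capacity of this end piece, is bounded in terms of $M$. Cutting $S$ into pieces gives

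$$e^{C_l(S)}\le K_\epsilon+\Big(\frac h{h_1}+1\Big)\frac{2h_1}{\sqrt{2\pi e}}\,e^{\epsilon/2},$$

where $K_\epsilon$ depends only on $\epsilon$. This implies (ii). ■

## III. Online Learning with the PAC Criterion

In this section $P_e$ is fixed and $m\to\infty$. Following [1], [2], we pass to subsequences and distinguish two regimes. In the *CLT regime* the counts of both symbols tend to infinity. In the *Poisson regime* one of them stays bounded.

### A. Converse

We first establish the bound of Theorem 1 in the form needed here, which allows arbitrary dependence on $x^m$ and unbounded $l/m$.

**Proposition 6.** *If $l/m\to r\in(0,\infty]$, then $a(m,l,P_e)\ge C_a(A)-o(1)$.*

*Proof:* Fix $0<z'<z$. Define $p(\theta)$ by $\varphi_m(p(\theta))=\varphi_m(\frac12)+\theta$. For a coder satisfying (1), consider the compact sets

$$S(x^m)=\{\theta\in[-B,B]:R_l(x^m,p(\theta))\le a\}.$$

We claim that, for a large fixed $B$ and all large $m$, one of these sets $S$ satisfies

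$$|S|\ge2z',\qquad\text{and hence}\qquad|p(S)|\ge(1-o(1))\,z'/\sqrt m.\tag{12}$$

Suppose this fails along a subsequence. Put $t_k=(2k-m)/\sqrt m$. By the local CLT, the probability of $k$ ones is $\frac2{\sqrt m}(\phi(t_k-\theta)+o(1))$, uniformly for $|t_k|,|\theta|\le B$. Given $k$, the law of $X^m$ does not depend on $\theta$. Moreover, $\int_S\phi(t_k-\theta)d\theta\le1-2Q(z')$ whenever $|S|\le2z'$.

Integrate $1-P_e\le P_{p(\theta)}(\theta\in S(X^m))$ over $[-B,B]$, and count every outcome with $|t_k|>B$ as a success. In the limit,

$$2B(1-2Q(z))\le2B(1-2Q(z'))+2\int_0^\infty Q(y)\,dy.$$

This is false for large $B$, which proves (12).

By (2), every prior on $p(S)$ has $I(p;X^l)\le a$. If $r<\infty$, Lemmas 2 and 5(i) give $a\ge C_a(z'\sqrt{l/m})-o(1)$. If $r=\infty$, take $p$ uniform on $p(S)$. The empirical frequency in $X^l$ has mean squared error at most $1/(4l)$, so

$$a\ge\ln|p(S)|-\tfrac12\ln\frac{2\pi e}{4l}\ge C_a(z'\sqrt{l/m})-o(1)$$

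by (3) and (12). In both cases $a\ge C_a(A)-\ln(z/z')-o(1)$. Let $z'\uparrow z$. ■

For a count coder, the number of values of $k$ that succeed at a given $p$ is an integer. The Gaussian bound leaves no room for rounding this number up, and this gives a stronger converse.

**Theorem 7.** *For every $P_e\in(0,1)$, if $l/m\to r\in(0,\infty)$, then*

$$\liminf_{m\to\infty}a_{\rm c}(m,l,P_e)>C_a(z\sqrt r).$$

*Proof:* Put $C=C_a(z\sqrt r)$. Suppose that along a subsequence there are count coders satisfying (1) with levels $a_m$, where $\limsup a_m\le C$. In this proof implied constants may depend on $r$ and $z$.

*Step 1: the Poisson limit.* Let $q_{m,k}$ be the law of the number of ones under the coding distribution for training count $k$. Along a further subsequence, $q_{m,k}$ converges weakly to some $q_k$ on the compact space $\{0,1,\dots,\infty\}$, for every $k$. Define the closed sets

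$$S_k=\{v\ge0:D(\mathrm{Poi}(rv^2/4)\|q_k)\le C\}.$$

If $v\notin S_k$, data processing and lower semicontinuity of $D$ show that count $k$ eventually fails at $p=v^2/(4m)$. Fatou's lemma and (1) then give

$$P\big(v\in S_{N_{v^2/4}}\big)\ge1-P_e\qquad(v\ge0).\tag{13}$$

Also, every input $V$ on $\sqrt rS_k$ has $I_P(V)\le C$. For $k\ge1$ put $v_k=2\sqrt k$ and

$$S_k'=\{v\in S_k:|v-v_k|\le(\ln v_k)^{2/3}\}.$$

*Step 2: the size of the sets.* We show that

$$|S_k'|\le2z+o(1/v_k)\qquad(k\to\infty).\tag{14}$$

Otherwise, for some $\epsilon>0$, we have $|S_k'|\ge2z(1+\epsilon/v_k)$ for infinitely many $k$. Let $V^*=V^*_{z\sqrt r}$. For these $k$, Lemma 2 gives an input $V_k$ on $\sqrt rS_k'$ whose gaps are at least those of $(1+\epsilon/v_k)V^*$. By Lemma 2 and (4),

$$I_G(V_k)\ge C+\frac{\epsilon\,\mathrm{mmse}(V^*)+o(1)}{v_k}.\tag{15}$$

On the other hand, (8) and $I_P(V_k)\le C$ give

$$I_G(V_k)\le C-\frac{\kappa(V_k)}{6\sqrt r\,v_k}+o(1/v_k).\tag{16}$$

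Since $\kappa$ is bounded, $I_G(V_k)\to C$. Suppose a gap of $V_k$ exceeded the corresponding gap of $V^*$ by a fixed $\eta>0$ infinitely often. By Lemma 2, $I_G(V_k)$ would then be at least the information of $V^*$ with this one gap widened by $\eta$, which is a constant larger than $C$. So all gaps converge to those of $V^*$, and $\kappa(V_k)\to\kappa(V^*)=0$. Now (15) and (16) contradict each other, because $\mathrm{mmse}(V^*)>0$. This proves (14).

*Step 3: rounding.* Let $\mathcal K(v)=\{k\ge1:v\in S_k'\}$. We show that, for all large $v$,

$$\sum_{k\in\mathcal K(v)}\frac v{v_k}\ge\Big\lceil zv-\frac18\Big\rceil-\frac18.\tag{17}$$

Write $\mathcal K=\mathcal K(v)$, and let $n$ be its cardinality. Put $\sigma=v/2$ and $t_k=(k-\sigma^2)/\sigma$. On $\mathcal K$ we have $|t_k|=O(\ln v)$, so $n=O(v\ln v)$. By (7) and (13), $P(N_{\sigma^2}\in\mathcal K)\ge1-P_e-o(1/v)$. Stirling's formula gives, uniformly on $\mathcal K$,

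$$\sigma P(N_{\sigma^2}=k)=\phi(t_k)+\frac{g(t_k)}\sigma+O(\sigma^{-2}),\qquad g(t)=\frac{t^3-3t}6\phi(t).$$

Hence

$$\sum_{\mathcal K}\phi(t_k)\ge\sigma(1-P_e)-\frac1\sigma\sum_{\mathcal K}g(t_k)-o(1).\tag{18}$$

Let $\mathcal K_0=\{k:|t_k|\le z\}$, and let $\Delta$ be the sum of $|\phi(t_k)-\phi(z)|$ over the symmetric difference $\mathcal K\triangle\mathcal K_0$. The function $(\phi-\phi(z))_+$ has a derivative of bounded variation, so its Riemann sums with mesh $1/\sigma$ have error $O(\sigma^{-2})$. Therefore

$$\begin{aligned}\sum_{\mathcal K}\phi(t_k)-n\phi(z)&=\sum_k(\phi(t_k)-\phi(z))_+-\Delta\\&=\sigma(1-P_e)-zv\,\phi(z)-\Delta+o(1).\end{aligned}\tag{19}$$

There are $O(\sqrt\sigma)$ indices with $\big||t_k|-z\big|\le\sigma^{-1/2}$. Every other index in $\mathcal K\triangle\mathcal K_0$ contributes at least a constant times $\sigma^{-1/2}$ to $\Delta$. So $\mathcal K\triangle\mathcal K_0$ has $O(\sqrt\sigma(1+\Delta))$ elements. The sums of the odd functions $g(t)$ and $t$ over $\mathcal K_0$ are $o(\sigma)$. It follows that

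$$\frac1\sigma\Big|\sum_{\mathcal K}g(t_k)\Big|+\frac1\sigma\Big|\sum_{\mathcal K}t_k\Big|=(1+\Delta)\,o(1).$$

Combining this with (18), (19) and $\phi(z)<\frac12$ gives

$$n\ge zv+2\Delta-(1+\Delta)\,o(1).$$

By convexity, $v/v_k=(1+t_k/\sigma)^{-1/2}\ge1-t_k/(2\sigma)$. The left side of (17) is thus at least $n-(1+\Delta)o(1)$. If $\Delta>1$, this is at least $zv+1$ for large $v$. If $\Delta\le1$, the integer $n$ is at least $\lceil zv-\frac18\rceil$ for large $v$. In both cases (17) follows.

*Step 4: double counting.* Divide (17) by $v$ and integrate from a large constant to $T$. The periodic function $\lceil y\rceil-y$ has mean $\frac12$, so the right side integrates to

$$zT+\tfrac14\ln T+O(1).$$

Only indices with $v_k\le T'=T+2(\ln T)^{2/3}$ contribute on the left. We have $\sum_{v_k\le T'}1/v_k\le T'/2$ and $\sum_{v_k\le T'}1/v_k^2=O(\ln T)$. By (14), the left side integrates to at most

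$$\sum_{v_k\le T'}\frac{|S_k'|}{v_k}\le zT+o(\ln T).$$

This is a contradiction for large $T$. ■

### B. Coding

By Theorem 7, a coder attaining $C_a(A)$ must distinguish between training sequences with the same count. Order $\{0,1\}^m$ by the number of ones, breaking ties lexicographically, and denote this order by $\preceq$. Following [4]–[6], let

$$J(x^m)=\big\{p:\ P_p(X^m\preceq x^m)\ge P_e/2,\ \ P_p(X^m\succeq x^m)\ge P_e/2\big\}.\tag{20}$$

If $x^m$ is the $j$th sequence with $k$ ones, then

$$P_p(X^m\preceq x^m)=P(\mathrm{Bin}(m,p)<k)+\frac j{\binom mk}P(\mathrm{Bin}(m,p)=k).\tag{21}$$

The same formula with $j-1$ gives $P_p(X^m\prec x^m)$. Both are convex combinations of binomial distribution functions, so they are monotone in $p$, and $J(x^m)$ is a closed interval. At the true $p$, each condition in (20) fails with probability at most $P_e/2$.

The coder uses the capacity achieving mixture over $J(x^m)$. It is deterministic, and by (2) it shows that

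$$a(m,l,P_e)\le\max_{x^m}C_l(J(x^m)).\tag{22}$$

We next describe the Poisson limit of $mJ(x^m)$. For an integer $k\ge1$ and $\tau\in[0,1]$, let $G$ be the positive random variable with

$$P(G>\lambda)=P(N_\lambda<k)+\tau P(N_\lambda=k).$$

Its density is $e^{-\lambda}\lambda^{k-1}(1-\tau+\tau\lambda/k)/(k-1)!$. Define $\lambda_\pm$ by $P(G<\lambda_-)=P(G>\lambda_+)=Q(z)$. For $k=0$, put $\lambda_-=0$ and $\lambda_+=\ln(1/Q(z))$. For $k\ge1$, Markov's inequality gives $P(N_{k/2}<k)\ge\frac12$. So in all cases $\lambda_+\ge k/2$.

The following lemma says that this interval is strictly shorter than its Gaussian counterpart.

**Lemma 8.** *There are absolute constants $z_0$ and $c_0\in(0,\frac14]$ such that, for all $z\ge z_0$, $k\ge0$ and $\tau\in[0,1]$,*

$$\sqrt{\lambda_+}-\sqrt{\lambda_-}\le z(1-2c_0\omega),\qquad\omega=\min\{1,z^2/k\},$$

*where $\omega=1$ for $k=0$.*

*Proof:* For $\nu,\zeta>0$, let $[b_-,b_+]=\{\lambda:d(\nu,\lambda)\le\zeta^2/2\}$, and write $b_\pm=be^{\pm t}$. Subtracting the two equations $d(\nu,b_\pm)=\zeta^2/2$ gives $b/\nu=y:=t/\sinh t$. Adding them gives

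$$\frac{\zeta^2}{2\nu}=t\coth t-1-\ln y,\qquad1-\frac{(\sqrt{b_+}-\sqrt{b_-})^2}{\zeta^2}=\frac{y-1-\ln y}{t\coth t-1-\ln y}.$$

The last ratio is positive and continuous for $t>0$. It tends to $\frac12$ as $t\to\infty$, and it is asymptotic to $t^2/36\sim\zeta^2/(36\nu)$ as $t\to0$. Hence, for an absolute $c_1\in(0,\frac14]$,

$$\sqrt{b_+}-\sqrt{b_-}\le\zeta\big(1-c_1\min\{1,\zeta^2/\nu\}\big).\tag{23}$$

This also holds for $\nu=0$, where the interval is $[0,\zeta^2/2]$. It remains to place $[\lambda_-,\lambda_+]$ inside a suitable $[b_-,b_+]$.

*Case $k\le z^2$.* Take $\nu=k$ and $\zeta^2=2\ln(1/Q(z))\ge z^2$. If $\lambda_+>k$, then $Q(z)\le P(N_{\lambda_+}\le k)\le e^{-d(k,\lambda_+)}$. Thus $\lambda_+\le b_+$ in all cases. The other Chernoff bound gives $\lambda_-\ge b_-$ in the same way. Since $\zeta/z\to1$ as $z\to\infty$, (23) is at most $z(1-c_1/2)$ for large $z$.

*Case $k>z^2$.* Take $\nu=k+\tau-\frac13$. As in the classical expansion of the incomplete gamma function [14], change variables to $w=\mathrm{sgn}(G-\nu)\sqrt{2d(\nu,G)}$. With $G=\nu e^s$ we have $w^2=2\nu(e^s-1-s)$. The density of $w$ is proportional to $\phi(w)e^{\psi(s)}$, where

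$$\psi(s)=\big(\tfrac13-\tau\big)s+\ln(1-\tau'+\tau'e^s)+\ln\frac{\sqrt{2(e^s-1-s)}}{|e^s-1|},\qquad\tau'=\frac{\tau\nu}{(1-\tau)k+\tau\nu}.$$

The last term of $\psi$ is $-s/3+O(s^2)$. So $\psi(0)=0$ and $|\psi'(0)|=|\tau'-\tau|\le K/k$, which is the reason for the choice of $\nu$. Also $|\psi''|\le K$ on $[-1,1]$, and $|\psi(s)|\le K|s|$ elsewhere. Since $k\min\{s^2,|s|\}\le Kw^2$, we obtain

$$|\psi(s)|\le K(1+w^2)/k\qquad\text{for all }s.$$

Jensen's inequality gives $\int\phi(w)e^{\psi}dw\ge e^{-2K/k}$. The density of $w$ is therefore at most $\phi(w)e^{K_1w^2/k}$ on $|w|\ge2$, for an absolute $K_1$.

Put $\gamma=(1-4K_1/k)^{1/2}$, and take $z_0^2\ge\max\{4,8K_1\}$. Then $\ln\gamma\ge-4K_1/k$, so this density bound is at most $\gamma\phi(\gamma w)$ on $|w|\ge2$. Each of the events $w>z/\gamma$ and $w<-z/\gamma$ thus has probability at most $Q(z)$. We may therefore take $\zeta=z/\gamma$. As $\nu\le2k$, (23) gives

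$$\sqrt{\lambda_+}-\sqrt{\lambda_-}\le z\Big(1+\frac Kk\Big)\Big(1-\frac{c_1z^2}{2k}\Big)\le z\Big(1-\frac{c_1z^2}{4k}\Big),$$

once $z_0^2\ge4K/c_1$. The lemma follows with $c_0=c_1/8$. ■

We can now prove the main result.

**Theorem 9.** *There is an absolute constant $A_0$ such that, for every $P_e$ with $z=Q^{-1}(P_e/2)\ge A_0$,*

$$\lim_{m\to\infty}\ \sup_{l:\ z\sqrt{l/m}\,\ge A_0}\Big|a(m,l,P_e)-C_a\big(z\sqrt{l/m}\big)\Big|=0.$$

*The capacity achieving mixture over the interval (20) attains this limit.*

*Proof:* Take $A_0\ge z_0$. By passing to subsequences, it suffices to consider $l/m\to r\in(0,\infty]$ with $z\sqrt r\ge A_0$. Proposition 6 gives the lower bound. By (22), it remains to show that $C_l(J)\le C_a(A)+o(1)$, where $J=J(x^m)$ and the training sequences $x^m$ are arbitrary.

Complementing all bits reverses the order $\preceq$, so we may assume that $k\le m/2$. Along a further subsequence, either $k\to\infty$, or $k$ is constant and $j/\binom mk\to\tau$.

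*The interval in the CLT regime.* Suppose $k\to\infty$, and put $p_0=k/m$. For fixed $\theta$ and $\varphi_m(p)=\varphi_m(p_0)+\theta$, the two probabilities in (20) tend to $Q(\theta)$ and $Q(-\theta)$. By monotonicity,

$$\varphi_m(J)\subset\varphi_m(p_0)+[-z-o(1),\,z+o(1)].\tag{24}$$

*The interval in the Poisson regime.* Suppose $k\ge1$ is constant. Then $\binom mk\to\infty$. By (21), at $p=\lambda/m$ the two probabilities in (20) tend to $P(G>\lambda)$ and $P(G<\lambda)$. The endpoints of $mJ$ therefore tend to $\lambda_\pm$. The same holds for $k=0$, where $J=\{p:(1-p)^m\ge P_e/2\}$. Together with Lemma 8 and (24), this shows that in both regimes

$$|\varphi_m(J)|\le2z+o(1).\tag{25}$$

*The capacity of the interval.* If $r=\infty$, the required bound follows from (25), Lemma 5(ii) and (3). If $r<\infty$ and $k\to\infty$, it follows from (24) and Lemma 5(i).

There remains the Poisson regime with $r<\infty$. From now on write $A$ for its limit $z\sqrt r$, and put

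$$u=\sqrt r\big(\sqrt{\lambda_+}+\sqrt{\lambda_-}\big),\qquad h=A(1-c_0\omega)\ge A/2.$$

At the endpoints of $J$, both $\varphi_l(p)$ and $V(p)=2\sqrt{-l\ln(1-p)}$ tend to $2\sqrt{r\lambda_\pm}$. By Lemma 8, both functions map $J$ into $[u-h,u+h]$ for large $m$.

If $k\le8z^2$, then $\omega\ge\frac18$. Require $A_0\ge2h(c_0/8)$, with the function $h(\cdot)$ of Lemma 5(ii). That lemma and (3) give

$$C_l(J)\le\ln\frac{2A}{\sqrt{2\pi e}}+\ln\Big(1-\frac{c_0}8\Big)+\frac{c_0}8\le C_a(A).$$

If $k>8z^2$, then $u^2\ge rk/2=A^2/(2\omega)\ge4A^2$, so $h\le u/2$. A Bernoulli($p$) bit is the indicator that a Poisson variable with mean $-\ln(1-p)$ is positive. The sum of $l$ such Poisson variables is sufficient for $p$ and has mean $V(p)^2/4$. By data processing, $I(p;X^l)\le I_P(V(p))$ for every prior on $J$. Require $A_0\ge\max\{1,2h_0\}$. Then (9) and Lemma 3(ii) give

$$C_l(J)\le C_a(h)+K\frac{1+A}{u^2}\le C_a(A)-\omega\Big(\frac{c_0}2-\frac{4K}A\Big).$$

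This is at most $C_a(A)$ if also $A_0\ge8K/c_0$. All requirements on $A_0$ involve only absolute constants. ■

The same interval closes the gap for frozen coders in [2].

**Corollary 10.** *If $z\ge z_0$, then*

$$\frac1l\,a_{\rm f}(m,l,P_e)=\frac{Q^{-1}(P_e/2)^2}{2m}+o\Big(\frac1m\Big).$$

*Proof:* By Pinsker's inequality, the parameters for which a given iid coding distribution has redundancy at most $a$ lie in an interval of length $\sqrt{2a/l}$. The lower bound now follows from (12), whose proof does not involve $l$.

For the upper bound, code each symbol with the distribution attaining $C_1(J)$. By convexity, an optimal prior can be supported on the endpoints $p_\pm$ of $J$. For weights $\alpha,\beta$ on two points, the logarithmic Sobolev inequality [15, Theorem A.2] states that

$$\mathrm{Ent}(f^2)\le\alpha\beta\,\frac{\ln\alpha-\ln\beta}{\alpha-\beta}\,(f_+-f_-)^2.$$

The coefficient is at most $\sqrt{\alpha\beta}\le\frac12$. Since $I(p;X_1)=\mathrm{Ent}(p)+\mathrm{Ent}(1-p)$,

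$$C_1(J)\le\tfrac12\big(\sqrt{p_+}-\sqrt{p_-}\big)^2+\tfrac12\big(\sqrt{1-p_+}-\sqrt{1-p_-}\big)^2\le\frac{|\varphi_m(J)|^2}{8m}.$$

The last step bounds a chord of the unit circle by its arc. Now apply (25), which needs only $z\ge z_0$. ■

Some restriction on $P_e$ is necessary in Theorem 9. Take $P_e=\frac14$, so that $z^2<1.33$, and put $\lambda=1.38<\ln4$. For large $m$, the all-zero training sequence has probability greater than $P_e$ whenever $p\le\lambda/m$. Hence $a(m,l,P_e)\ge C_l([0,\lambda/m])$.

If $l/m\to r$, lower semicontinuity of mutual information shows that the lower limit of this capacity is at least the capacity of the Poisson channel with peak $r\lambda$. By [16], the latter is $\ln(2\sqrt{r\lambda}/\sqrt{2\pi e})+o(1)$ as $r\to\infty$. By (3), this exceeds $C_a(z\sqrt r)$ for large $r$.

## IV. Conclusion

For every ratio of test length to training length and every sufficiently small $P_e$, the Gaussian capacity found in [1] is the exact limiting PAC redundancy over all binary iid sources. Nearly deterministic sources cost nothing extra, because their confidence intervals are short enough to pay for the difference between the Poisson and Gaussian channels.

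Attaining the limit requires more than the sufficient statistic. The order of the training bits carries no information about $p$, but it supplies the randomization that removes the rounding loss of Theorem 7.

We have not evaluated the constant $A_0$ or the size of the gap in Theorem 7. The exact redundancy also remains open when $\min\{z,A\}<A_0$. The last example shows that it is not always $C_a(A)$ there.
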